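# The Multiplier Rule for Vector Equilibrium Problems over Regular Function Spaces: Sharp Dimension Bounds and the Four Division Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear space $V$ of smooth functions of $n$ variables can be if Lagrange multipliers characterize the globally efficient solutions of all vector equilibrium problems with $p$ criteria and $r$ constraints taken from $V$. The problems are ordered by orthants, satisfy the Slater condition, and have an inf-compact constraint. The space is assumed to be regular, which holds on $\mathbb R^n$ if it contains the affine functions and $|x|^2$. With $k=p+r-1$, we prove that $k\le n$ and $\dim V\le (n+2)(n+k)/(2k)$. For $k<n$, equality holds exactly when $V$ is, on a dense open set and up to a positive factor and a change of variables, the space of Hermitian quadratic functions over the reals, the complex numbers, the quaternions, or the octonions. For each fixed $k\ge3$, the largest possible dimension is $n^2/(8\lceil k/4\rceil^2)+O(n)$.

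## 1. Introduction

In this paper $D$ is a smooth submanifold without boundary of a Euclidean space $X$, for example an open set, and $n=\dim D\ge1$. Smooth means $C^\infty$. The ordering cones are $C=\mathbb R^p_+$ and $K=\mathbb R^r_+$, where $p,r\ge1$, and we put

$$k=p+r-1. \tag{1.1}$$

Given $g:D\to\mathbb R^r$ and $F:D\times D\to\mathbb R^p$ with $F(x,x)=0$, write $A=\{x\in D:g(x)\in-K\}$. The vector equilibrium problem with constraints asks for $\bar x\in A$ such that

$$F(\bar x,y)\notin -H\setminus\{0\},\quad\forall y\in A, \tag{VEPC}$$

where $H$ is a convex cone. Multipliers at $\bar x$ are vectors $\varphi\in\operatorname{int}C$ and $\psi\in K$ satisfying

$$\langle\varphi,F(\bar x,y)\rangle+\langle\psi,g(y)\rangle\ge0\quad\forall y\in D,\qquad \langle\psi,g(\bar x)\rangle=0. \tag{1.2}$$

Gong [1] characterized the globally efficient solutions by (1.2) for cone-convex data. Qiu [2] showed that it is enough for the pair $(F(\bar x,\cdot),g)$ to be generalized subconvexlike. This hypothesis, like the geometric criteria in [3, 4], concerns the joint image of the data of one problem. It does not tell us from which families of functions the data may be chosen freely.

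Some nonconvex families of this kind are known. The S-lemma allows all quadratic functions and one constraint [5]. Complex quadratic functions allow two constraints [6], and quadratic functions of a matrix allow more [7]. Faybusovich [8] obtained convexity theorems for quadratic mappings from Euclidean Jordan algebras, and Matveev [9] gave spectral conditions for duality. Recent sufficient conditions can be found in [10, 11]. In the known examples, more constraints are paid for by a smaller family. To our knowledge, it has not been determined how much must be paid, or whether nonquadratic functions could do better.

The closest converse results belong to geometry. Kuiper [12] bounded the codimension of a tight immersion of a closed manifold by the dimension of a space of Hessians with restricted indices, and we borrow this idea. The extremal tight immersions corresponding to our case $k=1$ were identified by Little and Pohl [13]. Those corresponding to $n=2k$ were studied in [14, 15]. The numerical bound below, and a parallel list of extremal cases, also occur in Zak's theory of smooth complex projective varieties with secant defect $k$ [16]. Our proofs do not use these theorems.

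We answer the question for regular linear spaces $V$ of smooth functions, considering problems with a Slater point and an inf-compact constraint (Definitions 2.3 and 2.4). The space is not assumed to be finite dimensional or to consist of polynomials. Firstly, we prove that the multiplier rule forces $k\le n$ and

$$\dim V\le\frac{(n+2)(n+k)}{2k}. \tag{1.3}$$

Secondly, we classify the cases of equality with $k<n$. They occur only for $k=1,2,4,8$ and come from the four normed division algebras. Thirdly, for every fixed $k$ we show that the largest dimension is $c_kn^2+O(n)$, where

$$c_1=\frac12,\qquad c_2=\frac14,\qquad c_k=\frac1{8\lceil k/4\rceil^2}\quad(k\ge3). \tag{1.4}$$

Section 4 gives consequences for vector optimization and vector variational inequalities.

## 2. Preliminaries and Definitions

Inequalities between vectors are componentwise. A function is inf-compact if its sublevel sets are compact. At a stationary point $x$ of $f$, the Hessian $f''(x)$ is a symmetric form on the tangent space. The index of a symmetric form is the number of its negative eigenvalues.

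*Definition 2.1* (see [2]). A point $\bar x\in A$ is globally efficient if (VEPC) holds for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$.

A mapping $h:D\to\mathbb R^{k+1}$ is convexlike if $h(D)+\mathbb R_+^{k+1}$ is convex. It is generalized subconvexlike if $\bigcup_{t>0}th(D)+\operatorname{int}\mathbb R_+^{k+1}$ is convex. The first property implies the second.

**Lemma 2.2** (see [2, Theorem 3.1]). *Assume that $\bar x\in A$, that $g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$, and that $(F(\bar x,\cdot),g)$ is generalized subconvexlike. Then $\bar x$ is globally efficient if and only if multipliers (1.2) exist.*

*Definition 2.3.* A linear space $V$ of smooth real functions on $D$ is *regular* if it contains the constants and, for each $x\in D$,

(i) the differentials $df(x)$, $f\in V$, span the cotangent space;

(ii) there is an inf-compact $q_x\in V$ such that $q_x(x)=0$, $q_x>0$ elsewhere, and $q_x''(x)$ is positive definite.

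For instance, $V$ is regular if $D$ is closed in $X$ and $V$ contains the affine functions and $|x|^2$.

*Definition 2.4.* The space $V$ has *property* $M(p,r)$ if multipliers (1.2) exist at every globally efficient solution $\bar x$ of every problem such that

(i) the components of $F(\bar x,\cdot)$ and $g$ belong to $V$;

(ii) $g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$, and some component of $g$ is inf-compact.

Let $\mathbb F$ be one of $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, with its real inner product. A Hermitian form on $\mathbb F^m$ is a function

$$Q(u)=\sum_i a_i|u_i|^2+\sum_{i<l}\langle u_i,b_{il}u_l\rangle,\qquad a_i\in\mathbb R,\ b_{il}\in\mathbb F. \tag{2.1}$$

For $\mathbb F=\mathbb O$ we allow only $m=2$. Let $\mathcal H(\mathbb F,m)$ be the space of sums of a Hermitian form and a real affine function. If $\dim\mathbb F=k$ and $n=km$, its dimension is the right side of (1.3).

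A similarity is a real multiple of a linear isometry between Euclidean spaces of equal dimension. We use the following theorems of Hurwitz, Radon, and Frobenius.

**Lemma 2.5** (see [17]). (i) *A bilinear product $\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with $|bu|=|b||u|$ is, up to isometries of the three spaces, the product of $\mathbb R$, $\mathbb C$, $\mathbb H$, or $\mathbb O$.*

(ii) *If $8\nmid j$, a linear space of similarities of $\mathbb R^j$ has dimension at most $\gcd(j,4)$.*

(iii) *A finite dimensional associative real division algebra is $\mathbb R$, $\mathbb C$, or $\mathbb H$.*

Let $E$ be a real vector space of dimension $n\ge1$. A *$k$-space* on $E$ is a linear space $W$ of symmetric forms which contains a positive definite form and no form of index $1,\dots,k-1$. We take any positive definite member as the inner product and identify forms with operators, so that $I\in W$. As $-I\in W$, we have $k\le n$. For a subspace $L$, let $\Pi_L$ be the orthogonal projection onto $L$, and put

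$$W_L=\{M\in W:ML=0\},\qquad d_k(n)=\frac{n(n-k+2)}{2k}.$$

A form is *scalar on* $L$ if its restriction to $L$ is a multiple of the inner product. The function $d_k$ is strictly increasing on $[k,\infty)$, and

$$d_k(k)=1,\qquad d_k(n)=1+(n-k)+d_k(n-k). \tag{2.2}$$

**Lemma 2.6.** *Let $W$ be a $k$-space and let $j$ be the least positive index of its members.*

(i) *The least and the largest eigenvalues of each $M\in W$ have multiplicity at least $j$. Some positive semidefinite $P\in W$ has a kernel of dimension $j$.*

(ii) *Let $L$ be the kernel of any such $P$, and let $0\ne v\in L$. Then each $M\in W$ is scalar on $L$, and $M\mapsto Mv$ maps $W$ into $\mathbb Rv\oplus L^\perp$ with kernel $W_L$.*

(iii) $\dim W\le d_k(n)$.

*Proof.* (i) If the least eigenvalue $\lambda$ of $M$ has multiplicity $s$, then $M-(\lambda+\varepsilon)I$ has index $s$ for small $\varepsilon>0$. So $s\ge j$, and the same applies to $-M$. If $M$ has index $j$, then $s=j$, and we take $P=M-\lambda I$.

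(ii) Write $M=\begin{pmatrix}a&B^T\\B&M_1\end{pmatrix}$ on $L\oplus L^\perp$. For large $t$, the index of $M+tP$ equals that of the $j\times j$ Schur complement

$$a-B^T(M_1+tP)^{-1}B.$$

If $a$ were not scalar, we could subtract a multiple of $I$ from $M$ to make $a$ nonsingular and indefinite. This would give an index strictly between $0$ and $j$. Hence $a$ is scalar. If $Mv=0$, then $a=0$ and $Bv=0$. The index is then $\operatorname{rank}B<j$, so $B=0$.

(iii) If $j=n$, then $\dim W=1$. Otherwise $W_L$ is a $k$-space on $L^\perp$, and induction gives

$$\dim W\le1+(n-j)+\dim W_L\le1+(n-j)+d_k(n-j)\le d_k(n). \tag{2.3}$$

□

We call $W$ *extremal* if $\dim W=d_k(n)$. A *line* of $W$ is a $k$-dimensional subspace $L$ with $\Pi_L\in W$.

**Lemma 2.7.** *Let $W$ be an extremal $k$-space. Then $n=km$ for an integer $m$, and the following hold.*

(i) *If $L$ is a line and $0\ne v\in L$, then every member of $W$ is scalar on $L$, $Wv=\mathbb Rv\oplus L^\perp$, and $\dim W_L=d_k(n-k)$.*

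(ii) *Each nonzero vector lies in exactly one line.*

(iii) *Each $M\in W$ equals $\sum_{i=1}^m\lambda_i\Pi_{L_i}$ for some mutually orthogonal lines $L_i$.*

(iv) *Let $m\ge2$ and let $L_1,\dots,L_m$ be mutually orthogonal lines. They can be identified isometrically with an algebra $\mathbb F$ of dimension $k$ so that $W$ is the space (2.1). If $\mathbb F=\mathbb O$, then $m=2$.*

*Proof.* If $j=n$ in Lemma 2.6, then $n=k$ and everything is clear. Otherwise equality holds in (2.3) for every admissible $P$. Thus $j=k$, each such $W_L$ is extremal, and $k\mid n$ by induction. Taking $P=I-\Pi_L$ gives (i).

Repeated passage to $W_L$ produces a positive semidefinite member of rank $k$. By Lemma 2.6(i) it is a multiple of a projection, so a line $L$ exists. We prove (ii) by induction on $m$. Let $w=v+v'$ with $v\in L$ and $v'\in L^\perp$. We may assume that $v,v'\neq0$.

Suppose that $m=2$. Every nonscalar member of $W$ has exactly two eigenspaces, and both are lines. By (i), choose $M$ with $Mv=v'$. Since $M$ satisfies a quadratic equation, the plane spanned by $v,v'$ is invariant under $I,\Pi_L,M$. Their restrictions span all symmetric operators of this plane. Hence $w$ is an eigenvector of a nonscalar member of $W$, so it lies in a line.

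Suppose that $m\ge3$. By induction $v'$ lies in a line $L'\subset L^\perp$, and there is a line $L''$ orthogonal to $L$ and $L'$. Then $w\perp L''$, and we apply induction to $W_{L''}$.

If two lines share a nonzero vector, the projection onto one is scalar with value $1$ on the other. So they coincide, and (ii) follows.

For (iii), let $\lambda$ be the least eigenvalue of $M$ and let $L$ be the line through a corresponding eigenvector. By (i), $L$ lies in the eigenspace. Now apply induction to $M-\lambda\Pi_L\in W_L$.

Part (iv) is the usual coordinatization of a Jordan algebra (compare [18]). By (iii), $W$ is closed under squares, hence under $MM'+M'M$ and $MM'M''+M''M'M$. For $i\ne l$, put $\mathcal S_{il}=\Pi_{L_i}W\Pi_{L_l}$. Then $W$ is spanned by the $\Pi_{L_i}$ and the operators $B+B^T$ with $B\in\mathcal S_{il}$. Squaring $B+B^T$ shows that $B:L_l\to L_i$ is a similarity. By (i), $\dim\mathcal S_{il}=k$. For $m=2$, Lemma 2.5(i) now applies.

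For $m\ge3$, we have $\mathcal S_{il}\mathcal S_{ls}\subset\mathcal S_{is}$ for distinct indices. Identify each $L_i$ with $L_1$ by an isometry in $\mathcal S_{1i}$. Then all $\mathcal S_{il}$ contain the identity, so they all coincide. This common space is an associative division algebra of dimension $k$. Evaluation at a unit vector identifies it with $L_1$, and Lemma 2.5(iii) gives (iv). □

The next two lemmas improve Lemma 2.6(iii) for large $n$ when $k\ne1,2,4$.

**Lemma 2.8.** *For each $j\ge1$ there are integers $t,b$ with the following property. Let $\mathcal B_1,\dots,\mathcal B_t$ be linear spaces of linear maps $\mathbb R^j\to\mathbb R^\nu$. Assume that the largest eigenvalue of the block matrix*

$$(B_i^TB_l-a_i\delta_{il}I)_{i,l\in\Gamma} \tag{2.4}$$

*has multiplicity at least $j$ for every nonempty index set $\Gamma$, all $B_i\in\mathcal B_i$, and all real $a_i$. Then some $\mu=j/\gcd(j,4)$ of these spaces have total dimension at most $\nu+b$.*

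*Proof.* Taking one index shows that each $B_i^TB_i$ is scalar. Thus nonzero $B_i$ are injective, and the diagonal blocks in (2.4) can be made zero. The number $t$ will be chosen below.

Firstly, we pass to subspaces. For $i<l$, let $S_{il}$ be the span of all $B_i^TB_l$. For $0\ne\Lambda\in S_{il}$, consider the bilinear form

$$\beta_\Lambda(B_i,B_l)=\operatorname{tr}(\Lambda^TB_i^TB_l).$$

If one of these forms has rank at most $10j^2$, replace $\mathcal B_i$ by its left kernel. This lowers $\dim S_{il}$, so the process stops after at most $t^2j^2$ steps. At a total loss of at most $b=10t^2j^4$ dimensions, we may therefore assume that all these ranks exceed $10j^2$.

Secondly, we show that for any two, three, or four indices, arbitrary values $B_i^TB_l\in S_{il}$ can be realized simultaneously. We choose the $B_i$ in order, maintaining that for each later index $l$ the map

$$\mathcal B_l\to\bigoplus_{i\text{ chosen}}S_{il},\qquad B_l\mapsto(B_i^TB_l)_i,$$

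is onto. At each step, the $B_i$ giving the prescribed values with the earlier choices form a nonempty affine subspace of codimension at most $3j^2$. For a later $l$, the earlier choices define a space $U_l$ of at most $2j^2$ independent functionals on $\mathcal B_l$. Surjectivity is lost only if $\beta_\Lambda(B_i,\cdot)\in U_l$ for some unit $\Lambda\in S_{il}$. For fixed $\Lambda$, this condition has codimension greater than $8j^2$. So the bad $B_i$ form a semialgebraic set of codimension greater than $7j^2$, which can be avoided.

Applying (2.4) to two indices now shows that $S_{il}$ consists of similarities. Next take four indices, named $1<2<3<4$, and orthogonal matrices $G_{il}\in S_{il}$ for $i\le2<l$. Prescribe these values, and zero for the pairs $(1,2)$ and $(3,4)$. The largest singular value of $\begin{pmatrix}G_{13}&G_{14}\\G_{23}&G_{24}\end{pmatrix}$ then has multiplicity at least $j$. Multiplying this matrix by its transpose, we see that $G_{13}G_{23}^T+G_{14}G_{24}^T$ is a similarity. Hence

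$$\text{the symmetric part of }G_{13}G_{23}^TG_{24}G_{14}^T\text{ is scalar}. \tag{2.5}$$

Thirdly, we color the pairs $i<l$. If $\dim S_{il}\le4$, the pair is white. Otherwise choose orthogonal matrices $s_0,\dots,s_4\in S_{il}$ with $s_\alpha s_\beta^T+s_\beta s_\alpha^T=0$ for $\alpha\ne\beta$. Fix a finite partition of $O(j)^5$ into cells of diameter less than $1/4$ in the operator norm of each component. Color the pair by the cell containing $(s_0,\dots,s_4)$.

For such a tuple, the matrices $J_\alpha=s_\alpha s_0^T$, $1\le\alpha\le4$, are skew, orthogonal, and anticommuting. Thus $s_1s_2^Ts_3s_0^T=-J_1J_2J_3$ is symmetric and orthogonal, and it anticommutes with $J_4$. It has both eigenvalues $1$ and $-1$, so its distance from the scalar matrices is $1$. If four indices had all their pairs of one nonwhite color, we could take $G_{13},G_{23},G_{24},G_{14}$ at distance less than $1/4$ from $s_1,s_2,s_3,s_0$. This would contradict (2.5).

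By Ramsey's theorem, we can therefore choose $t$, depending only on $j$, so that some $\mu$ indices have all their pairs white. By Lemma 2.5(ii), $\dim S_{il}\le\gcd(j,4)$ for these pairs.

Lastly, for these indices choose unit vectors $v_l\in\mathbb R^j$ in order, with $v_l\perp S_{il}^Tv_i$ for $i<l$. This is possible because $(\mu-1)\gcd(j,4)<j$. The subspaces $\mathcal B_iv_i\subset\mathbb R^\nu$ are mutually orthogonal and have dimensions $\dim\mathcal B_i$. The assertion follows. □

Comparing the residues of $j$ modulo $4$ shows that the numbers (1.4) satisfy

$$2c_k=\max_{j\ge k}\frac{\gcd(j,4)}{j^2}. \tag{2.6}$$

**Lemma 2.9.** *Every $k$-space satisfies $\dim W\le c_kn^2+O(n)$, with a constant depending only on $k$.*

*Proof.* Iterating Lemma 2.6 gives a decomposition $E=L_1\oplus\dots\oplus L_s$ and spaces

$$W_i=\{M\in W:L_1,\dots,L_{i-1}\subset\ker M\}$$

of forms on $E_i=L_i\oplus\dots\oplus L_s$. Each $W_i$ contains a form $P_i$ which is positive definite on $E_i$. Its least positive index is $j_i=\dim L_i$, and its members restrict on $L_i$ to multiples of $P_i$. Moreover, $k\le j_1\le j_2\le\cdots$, and

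$$w_i:=\dim W_i-\dim W_{i+1}\le1+n_i,\qquad n_i:=\dim E_{i+1}. \tag{2.7}$$

Fix $j$. The indices with $j_i=j$ are consecutive. Let $i_0$ be the first of them and let $e$ be any of them. Use $P_i$ as the inner product on $L_i$, and $P_{e+1}$ on $E_{e+1}$. For $i_0\le i\le e$, consider the $M\in W_i$ which vanish on $L_i\times L_l$ for $i\le l\le e$. Let $\mathcal B_i$ be the space of their blocks $L_i\to E_{e+1}$. Counting conditions gives

$$w_i\le\dim\mathcal B_i+1+j^2(e-i). \tag{2.8}$$

We check that these spaces satisfy the hypothesis on (2.4). Rescale $L_i$ by $\lambda_i=\tau^{3^{e-i}}$ for $i_0\le i\le e$, leave $E_{e+1}$ unchanged, and let $\tau\to\infty$. The rescaled $P_i/\lambda_i^2$ tends to the inner product of $L_i$. For $M$ as above, the rescaled $M/\lambda_i$ tends to the form whose only blocks are $B_i$ and $B_i^T$. Hence every form

$$\sum_{i=i_0}^e\bigl(a_i|v_i|^2+2\langle B_iv_i,v\rangle\bigr)+a|v|^2,\qquad v_i\in L_i,\ v\in E_{e+1},$$

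is a limit of forms congruent to members of $W_{i_0}$. It cannot have index $1,\dots,j-1$, since a small increase of $a$ and all $a_i$ makes it nonsingular with the same index. Taking $a=1$ and the Schur complement, we find that $(a_i\delta_{il}I-B_i^TB_l)$ has index $0$ or at least $j$. Unwanted indices are removed by taking $B_i=0$ and $a_i=1$. A common shift of the remaining $a_i$ gives the required multiplicity.

Now go through the indices with $j_i=j$ in order, adding each to a waiting list. Whenever the list reaches length $t$, say at the index $e$, use Lemma 2.8 to remove a set $\Gamma$ of $\mu$ indices with

$$\sum_{i\in\Gamma}\dim\mathcal B_i\le n_e+b\le\frac1\mu\sum_{i\in\Gamma}n_i+b.$$

The sum of all waiting times $e-i$ is at most $tn$, and fewer than $t$ indices remain at the end. By (2.7), (2.8), and (2.6),

$$\sum_{j_i=j}w_i\le\frac{\gcd(j,4)}j\sum_{j_i=j}n_i+O(n)\le2c_k\sum_{j_i=j}j_in_i+O(n),$$

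with a constant depending only on $j$. We use this for $k\le j\le k^2$. For $j_i>k^2$, (2.7) already gives $w_i\le1+2c_kj_in_i$, because $2c_k\ge k^{-2}$. Finally, $\sum_ij_in_i=\sum_{i<l}j_ij_l\le n^2/2$. □

## 3. Optimality Conditions

We begin with a necessary condition for the multiplier rule.

**Theorem 3.1.** *Assume that $V$ is regular and has property $M(p,r)$. If $x$ is a stationary point of $f\in V$ and $f''(x)$ has index less than $k$, then $x$ minimizes $f$ on $D$.*

*Proof.* Suppose that $f(x)=0$, that the index is $j\le k-1$, and that $f$ takes a negative value. Adding a small positive multiple of $q_x$ preserves these facts and makes $f''(x)$ nonsingular. Choose $h_1,\dots,h_j\in V$ vanishing at $x$, with independent differentials, such that $f''(x)$ is positive definite on their common kernel. Put $h_0=f-\sum_{i=1}^jh_i$. For large $R$, the function $f+R\sum_{i=0}^jh_i^2$ has a positive definite Hessian at $x$. Hence

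$$\sum_{i=0}^jh_i\ge-R\sum_{i=0}^jh_i^2\quad\text{near }x. \tag{3.1}$$

Let $s=\min(p,j+1)$. Form $h:D\to\mathbb R^p$ from $h_0,\dots,h_{s-1}$, repeating the last if necessary, and put $F(y,y')=h(y')-h(y)$. Form $g$ from $h_s,\dots,h_j$ and enough copies of $q_x-c$, where $c>0$. At least one copy occurs, because $j+1-s\le r-1$. The Slater condition holds at a point near $x$, since $dh_s(x),\dots,dh_j(x)$ are independent.

Choose $\varphi^0\in\operatorname{int}C$ with $\langle\varphi^0,h\rangle=\sum_{i<s}h_i$, and let $0<\varepsilon<\min_i\varphi_i^0$. The sets $\{q_x\le c\}$ shrink to $x$ as $c\to0$. So for small $c$, we have (3.1), $R|h_i|\le1$, and $R|h|\le\varepsilon$ on $A$. Thus on $A$,

$$\langle\varphi^0,h\rangle\ge\sum_{i\ge s}(|h_i|-Rh_i^2)-R\sum_{i<s}h_i^2\ge-\varepsilon|h|.$$

Therefore $x$ is globally efficient, with $H=\{w:\langle\varphi^0,w\rangle>\varepsilon|w|\}\cup\{0\}$.

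By $M(p,r)$, multipliers exist, and those of $q_x-c$ vanish. So $x$ minimizes some $\sum_i\lambda_ih_i$ with $\lambda_0>0$. Differentiating at $x$ gives $\lambda_i=\lambda_0$ for all $i$. Thus $x$ minimizes $f$, a contradiction. □

Put $V_x=\{f\in V:f(x)=0,\ df(x)=0\}$ and $W_x=\{f''(x):f\in V_x\}$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, a function $f\in V_x$ is nonnegative if and only if $f''(x)$ is positive semidefinite. The map $f\mapsto f''(x)$ is injective on $V_x$, the space $W_x$ is a $k$-space, and*

$$\dim V=n+1+\dim W_x. \tag{3.2}$$

*Proof.* The first assertion and the restriction on indices follow from Theorem 3.1. If $f''(x)=0$, then both $f$ and $-f$ are nonnegative. Regularity gives a positive definite member of $W_x$ and shows that $V_x$ has codimension $n+1$. □

**Theorem 3.3.** *Assume that $V$ is regular and has property $M(p,r)$. Then $k\le n$ and (1.3) holds. If $k<n$, equality holds in (1.3) if and only if*

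(i) *$n=km$ with $m\ge2$, and $k=\dim\mathbb F$, where $\mathbb F$ is $\mathbb R$, $\mathbb C$, or $\mathbb H$, or else $\mathbb F=\mathbb O$ and $m=2$;*

(ii) *there are a nonnegative $\rho\in V$, with $D_0=\{\rho>0\}$ dense in $D$, and a diffeomorphism $u$ of $D_0$ onto an open subset of $\mathbb F^m$, such that*

$$V|_{D_0}=\{\rho\cdot(P\circ u):P\in\mathcal H(\mathbb F,m)\}. \tag{3.3}$$

*Proof.* The inequalities follow from Corollary 3.2 and Lemma 2.6, since $n+1+d_k(n)$ is the right side of (1.3). Conditions (i) and (ii) clearly give equality.

Conversely, assume equality and $k<n$. Every $W_x$ is extremal, so Lemma 2.7 gives (i). We prove (ii) in four steps. For a nonnegative $\sigma\in V$, let $Z(\sigma)$ be its zero set.

*Step 1. The set $Z(\sigma)$ is connected, and $\sigma''$ has the same rank at all its points.*

Suppose that $Z(\sigma)$ is the union of disjoint closed sets $Z_1\ni x$ and $Z_2\ni y$. Choose a relatively compact open neighborhood $U$ of $Z_2\cap\{q_x\le q_x(y)+1\}$ whose closure misses $Z_1$. For large $t$, we have $t\sigma+q_x>q_x(y)$ on $\partial U$. Hence $t\sigma+q_x$ has a local minimum in $U$. Its value there is positive, while its value at $x$ is zero. This contradicts Theorem 3.1. The case $\sigma=0$ shows that $D$ is connected.

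Let $x\in Z(\sigma)$. By Corollary 3.2, the space

$$\{f\in V:|f|\le c\sigma\text{ for some }c>0\}$$

is isomorphic to $\{M\in W_x:\ker M\supset\ker\sigma''(x)\}$. By Lemma 2.7, $\sigma''(x)$ has rank $sk$ for an integer $s$, and the latter space has dimension $d_k(sk)$. So $s$ does not depend on $x$. We call it the *type* of $\sigma$.

*Step 2. For $1\le s\le m-1$, the set*

$$\mathcal M_s=\{(x,\sigma)\in D\times V:\sigma\ge0,\ \sigma(x)=0,\ \sigma\text{ has type }s\}$$

*is a manifold, and its projection $\pi$ to $V$ has constant rank.*

The set $\mathcal E=\{(x,f):f\in V_x\}$ is a vector bundle over $D$. Locally, choose a smooth section with positive definite Hessians and a smooth frame orthonormal for these Hessians. Let $M(x,f)$ be the matrix of $f''(x)$ in this frame.

Near a point of $\mathcal M_s$, this matrix has $n-sk$ eigenvalues close to zero, and the others are positive and bounded away from zero. Replace the small eigenvalues by zero. The resulting matrix depends smoothly on $(x,f)$, and it belongs to $W_x$ by Lemma 2.7(iii). This defines a smooth local retraction of $\mathcal E$ onto $\mathcal M_s$ which preserves $x$.

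The image of a smooth retraction is a submanifold, whose tangent vectors are those fixed by the derivative (see [19, Section 1.13]). Thus $\mathcal M_s$ is a manifold, and its projection to $D$ is a submersion. The discarded part of $M$ is $\Pi M\Pi$, where $\Pi$ is the spectral projection for the small eigenvalues. At a point of $\mathcal M_s$ we have $M\Pi=0$, so the derivative of this part is $\Pi\dot M\Pi$. Consequently, a tangent vector of $\mathcal E$ at $(x,\sigma)$ is tangent to $\mathcal M_s$ exactly when

$$\dot M\text{ vanishes as a form on }\ker\sigma''(x). \tag{3.4}$$

By Lemma 2.7(iv), the dimension of $\mathcal M_s$ is therefore the same at all points.

A vector $(\xi,0)$ is tangent to $\mathcal E$ if and only if $\xi\in\ker\sigma''(x)$. For such a vector, the form in (3.4) is $\partial^3\sigma(x)(\xi,\cdot,\cdot)$ in local coordinates. Since $\sigma\ge0$, Taylor's formula gives $\partial^3\sigma(x)(\eta,\eta,\eta)=0$ for all $\eta\in\ker\sigma''(x)$. By polarization, (3.4) holds. Hence

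$$\ker d\pi(x,\sigma)=\ker\sigma''(x)\times\{0\},$$

and $\pi$ has constant rank. By Step 1, its fibers are the connected sets $Z(\sigma)\times\{\sigma\}$. In particular, $Z(\sigma)$ is a manifold of dimension $n-sk$ with tangent spaces $\ker\sigma''$.

*Step 3. For all $z,y\in D$ there is a tangent vector $v$ at $z$ such that*

$$f(y)=f''(z)(v,v),\quad\forall f\in V_z. \tag{3.5}$$

Let $\mathcal R$ be the set of pairs of distinct points which are common zeros of a function of type $m-1$. It is nonempty by Step 2. We show that it is closed and open in the set of all pairs of distinct points. That set is connected, because $D$ is connected and $n\ge2$.

Use the local frames of Step 2. If $\sigma\in V_z$ has type $m-1$, then $L=\ker\sigma''(z)$ is a line. Let $\sigma_{z,L}\in V_z$ have Hessian $I-\Pi_L$. By Corollary 3.2, each of $\sigma$ and $\sigma_{z,L}$ is bounded by a multiple of the other, so they have the same zeros. Compactness of the set of projections of rank $k$ now shows that $\mathcal R$ is closed.

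Let $(z,y)\in\mathcal R$, with common function $\sigma=\sigma_{z,L}$, and fix $0\ne v_0\in L$. For $z'$ near $z$ and small $w\in L^\perp$, let $L(z',w)$ be the line of $W_{z'}$ through $v_0+w$. It depends continuously on $(z',w)$, by uniqueness and compactness. Being close to $L$, it meets $v_0+L^\perp$ only once. So for fixed $z'$, different $w$ give different lines.

The points $(z,\sigma)$ and $(y,\sigma)$ lie in one connected fiber of $\pi$. Composing flows of compactly supported vector fields tangent to the fibers, we obtain a diffeomorphism $\Theta$ of $\mathcal M_{m-1}$ with $\pi\Theta=\pi$ and $\Theta(z,\sigma)=(y,\sigma)$. In a constant rank chart at $(y,\sigma)$, let $\tau_t$, $t\in\mathbb R^k$, be translation along the fibers. Consider the continuous map

$$(z',w,t)\mapsto(z',y'),\qquad y'=\operatorname{pr}_D\,\tau_t\Theta\bigl(z',\sigma_{z',L(z',w)}\bigr),$$

near $(z,0,0)$. It takes values in $\mathcal R$.

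This map is injective. Indeed, the functions belonging to two different lines at $z'$ have a sum with positive definite Hessian. This sum dominates a positive multiple of $q_{z'}$, so it cannot vanish at $y'\ne z'$. Thus $(z',y')$ determines $w$, and then $t$. The domain has dimension $n+(n-k)+k=2n$, so invariance of domain shows that $\mathcal R$ is open.

Hence, for any $y\ne z$, there is a line $L$ with $\sigma_{z,L}(y)=0$. The functional $f''(z)\mapsto f(y)$ on $W_z$ is nonnegative on positive semidefinite forms and vanishes at $I-\Pi_L$. If $M\in W_z$ vanishes as a form on $L$, then for each $\varepsilon>0$ the forms

$$\pm M+\varepsilon\Pi_L+t(I-\Pi_L)$$

are positive semidefinite for large $t$. So the functional vanishes at $M$. Since all members of $W_z$ are scalar on $L$, (3.5) holds with some $v\in L$. For $y=z$, take $v=0$.

*Step 4. Construction of the coordinates.*

Fix $\rho$ of type $1$. For $z\in Z(\rho)$, scale the inner product so that $\rho''(z)=\Pi_{L_1}$ for a line $L_1$. Put

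$$T_z=\{f\in V_z:f''(z)\text{ vanishes as a form on }L_1^\perp\}.$$

By Lemma 2.7(iv), $\dim T_z=n-k+1$. By (3.4), $\dim\mathcal M_1=2n-k+1$, so $\pi:\mathcal M_1\to V$ has rank $n+1$. The image of $d\pi$ is constant along the connected fiber over $\rho$. Call it $T$. Then

$$\dim T=n+1,\qquad\rho\in T_z\subset T\quad\forall z\in Z(\rho).$$

Let $T^2$ be the span of the products of two members of $T$. We claim that

$$\rho V\subset T^2. \tag{3.6}$$

For $z\in Z(\rho)$, the space $V_z$ is spanned by $T_z$ and the functions $f$ with $f''(z)=\Pi_{L_2}$, where $L_2\perp L_1$ is a line. Clearly $\rho T_z\subset T^2$. For such an $f$, use the coordinates of Lemma 2.7(iv) and an orthonormal basis $b_1,\dots,b_k$ of $\mathbb F$. We have

$$|v_1|^2|v_2|^2=\sum_{\alpha=1}^k\langle v_1,b_\alpha v_2\rangle^2.$$

The forms $\langle v_1,b_\alpha v_2\rangle$ are Hessians of members of $T_z$. By (3.5), $\rho f$ is the sum of the squares of these members. Hence $\rho V_z\subset T^2$.

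To prove (3.6), it remains to see that the spaces $V_z$, $z\in Z(\rho)$, span $V$. A functional $\ell$ vanishing on all of them can be written as

$$\ell(f)=c(z)f(z)+df(z)\xi(z),\quad\forall f\in V,$$

with $c$ and $\xi$ smooth along $Z(\rho)$. Differentiate along $Z(\rho)$ at $z$, for a fixed $f\in V_z$. This gives $M\xi(z)\in L_1$ for every $M\in W_z$. Taking $M=I$ and then using Lemma 2.7(i), we get $\xi(z)=0$. Taking $f=1$ shows that $c$ is constant. For distinct $z,z'\in Z(\rho)$, we then have $0=\ell(q_z)=cq_z(z')$. So $\ell=0$, and (3.6) follows.

Choose a basis $\rho,f_1,\dots,f_n$ of $T$, and put $u_i=f_i/\rho$ on $D_0=\{\rho>0\}$. This set is dense by Step 2. By (3.6), each $f\in V$ satisfies $f/\rho=P_f(u)$ for a polynomial $P_f$ of degree at most two. In particular, $f=P_f(u)/P_1(u)$, where $P_1$ belongs to the constant function $1$. Since $V$ separates points and tangent vectors, $u$ is an injective immersion. Hence it is a diffeomorphism onto an open subset of $\mathbb R^n$.

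The polynomials $P_f$ include all affine functions. So they are exactly the sums of an affine function and a member of some space $W$ of quadratic forms. For $x\in D_0$ and $f\in V_x$, we have $f''(x)=\rho(x)P_f''$ in the coordinates $u$. Thus $W$ is congruent to $W_x$. By Lemma 2.7(iv), a linear change of $u$ gives (3.3). □

Next, we show that the bounds are attained. The argument is a rank reduction of the kind used in [7, 8], and we include it to cover all our examples at once.

**Theorem 3.4.** *Let $W$ be a linear space of quadratic forms on $\mathbb R^n$ containing $|x|^2$. Assume that for each $v$ there are finitely many vectors $v_\alpha$ such that* (i) *$Q(v)=\sum_\alpha Q(v_\alpha)$ for all $Q\in W$;* (ii) *each $v_\alpha$ lies in a $k$-dimensional subspace on which all members of $W$ are scalar. Let $V$ be the sum of $W$ and the affine functions. Then every $h\in V^{k+1}$ with an inf-compact component is convexlike. In particular, $V$ is regular and has property $M(p,r)$.*

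*Proof.* Let $Q$ now denote the vector of quadratic parts of $h$. For $0<\lambda<1$,

$$\lambda h(x_1)+(1-\lambda)h(x_2)=h(x)+Q(v),$$

where $x=\lambda x_1+(1-\lambda)x_2$ and $v=\sqrt{\lambda(1-\lambda)}(x_1-x_2)$. We need $x'$ with $h(x')\le h(x)+Q(v)$. By (i) and iteration, we may assume that $v$ lies in a subspace $L$ as in (ii).

For $w\in L$, write $h(x+w)=h(x)+Jw+|w|^2a$, with $J$ linear. The linear map $(w,s)\mapsto Jw+sa$ acts between spaces of dimension $k+1$. It is singular or onto, so $Jw+sa\le0$ for some $(w,s)\ne0$. By inf-compactness, $a$ has a positive component. Hence $w\ne0$ or $s<0$, and there is $\tau\ge0$ with $\tau^2|w|^2=|v|^2+\tau s$. Then

$$h(x+\tau w)=h(x)+|v|^2a+\tau(Jw+sa)\le h(x)+Q(v).$$

Property $M(p,r)$ follows from Lemma 2.2. □

**Corollary 3.5.** *The space $\mathcal H(\mathbb F,m)$ has property $M(p,r)$ whenever $k\le\dim\mathbb F$. Thus every case listed in Theorem 3.3(i) occurs.*

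*Proof.* For associative $\mathbb F$, the forms (2.1) are scalar on $\{v\lambda:\lambda\in\mathbb F\}$. On $\mathbb O^2$, they are scalar on $\mathbb O\times\{0\}$ and on each $\{(c\lambda,\lambda):\lambda\in\mathbb O\}$, because $\langle c\lambda,b\lambda\rangle=\langle c,b\rangle|\lambda|^2$. These subspaces cover $\mathbb F^m$. □

**Theorem 3.6.** *Fix $p$ and $r$. As $n\to\infty$, the largest dimension of a regular space with property $M(p,r)$ on an $n$-dimensional manifold is $c_kn^2+O(n)$, with $c_k$ given by (1.4).*

*Proof.* The upper bound follows from (3.2) and Lemma 2.9.

For the lower bound, let $j$ attain the maximum in (2.6). Let $\mathbb F$ have dimension $\gamma=\gcd(j,4)$, and put $\mu=j/\gamma$ and $m=\lfloor n/j\rfloor-1$. Write $\mathbb R^n=(\mathbb F^m)^\mu\times\mathbb R^{n-mj}$. Let $W$ consist of the forms

$$Q(u^1)+\dots+Q(u^\mu)+a|w|^2,$$

with $Q$ Hermitian and $a$ real. They are scalar on the last factor, which has dimension at least $j$. They are also scalar on the $j$-dimensional subspaces $\{(v\lambda_1,\dots,v\lambda_\mu,0):\lambda_i\in\mathbb F\}$, $v\ne0$. Splitting a vector into its $\mu+1$ components verifies the hypotheses of Theorem 3.4. Finally,

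$$\dim W=1+m+\gamma m(m-1)/2=c_kn^2+O(n).$$

□

*Remark 3.7.* (1) The restriction $k\le n$ is sharp. Theorem 3.4 applies to $W=\mathbb R|x|^2$ with $k=n$, and equality then holds in (1.3).

(2) Linearity of $V$ is essential. The smooth convex functions form an infinite dimensional cone on which the multiplier rule holds for all $p$ and $r$.

(3) Theorem 3.6 determines the leading term only. We do not determine the exact maximum for every pair $(n,k)$.

## 4. Application

The vector optimization problem (VOP) is the case $F(x,y)=f(y)-f(x)$ of (VEPC). The vector variational inequality with constraints (VVIC) is the case $F(x,y)=T(x)(y-x)$, where each $T(x):X\to\mathbb R^p$ is linear. For the extremal spaces, the optimality conditions take the following form.

**Theorem 4.1.** *Assume that* (i) *$D=\mathbb F^m$ and $p+r\le\dim\mathbb F+1$;* (ii) *the components of $g$, and those of $f$ in the case of* (VOP), *belong to $\mathcal H(\mathbb F,m)$;* (iii) *the Slater condition holds and some component of $g$ is inf-compact. Then $\bar x\in A$ is a globally efficient solution of* (VOP) *or* (VVIC) *if and only if there are $\varphi\in\operatorname{int}C$ and $\psi\in K$ such that $\mathcal L=\langle\varphi,F(\bar x,\cdot)\rangle+\langle\psi,g\rangle$ satisfies*

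$$d\mathcal L(\bar x)=0,\qquad\mathcal L''\text{ is positive semidefinite},\qquad\langle\psi,g(\bar x)\rangle=0. \tag{4.1}$$

*Proof.* By Theorem 3.4 and the proof of Corollary 3.5, $(F(\bar x,\cdot),g)$ is convexlike. Since $\mathcal L$ is quadratic, (4.1) is equivalent to (1.2). Now apply Lemma 2.2. □

For $p=1$ and $\mathbb F=\mathbb R$ or $\mathbb C$, these conditions are known [5, 6]. Section 3 adds that such theorems cannot be extended to any larger linear space of smooth functions.

**Theorem 4.2.** *Assume that $V$ is regular and $\dim V>(n+2)(n+k)/(2k)$. Then there is a problem* (VOP) *with $f\in V^p$ and $g\in V^r$, having a Slater point and a compact feasible set, which has a globally efficient solution $\bar x$ without multipliers (1.2). In particular, $(f-f(\bar x),g)$ is not generalized subconvexlike. When $k=\dim\mathbb F$, this applies to every linear space of smooth functions on $\mathbb F^m$ which properly contains $\mathcal H(\mathbb F,m)$.*

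*Proof.* By Theorem 3.3, $M(p,r)$ fails for some $F$, $g$, and $\bar x$. Take $f=F(\bar x,\cdot)$. The feasible set is compact because a constraint is inf-compact. The second assertion follows from Lemma 2.2, and the last from the dimension of $\mathcal H(\mathbb F,m)$. □

*Remark 4.3.* Let $p=1$, and consider regular spaces with property $M(1,r)$. For two constraints and $n>2$, the dimension is at most $(n/2+1)^2$, and only the complex quadratic functions attain it, in the sense of (3.3). For eight constraints and $n=16$, the largest dimension is $27$, and only the octonionic quadratic functions attain it, in the same sense. By Theorem 3.6, passing from three constraints to four does not change the leading term $n^2/8$, whereas a fifth constraint lowers it to $n^2/32$.

## References

[1] X.-H. Gong, "Optimality conditions for vector equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 342, pp. 1455–1466, 2008.

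[2] Q. Qiu, "Optimality conditions of globally efficient solution for vector equilibrium problems with generalized convexity," *Journal of Inequalities and Applications*, vol. 2009, Article ID 898213, 2009.

[3] F. Flores-Bazán and G. Mastroeni, "Strong duality in cone constrained nonconvex optimization," *SIAM Journal on Optimization*, vol. 23, pp. 153–169, 2013.

[4] M. De Lara and J.-B. Hiriart-Urruty, "A fresh geometrical look at the general S-procedure," arXiv:2102.05886, 2021.

[5] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, pp. 371–418, 2007.

[6] A. Beck and Y. C. Eldar, "Strong duality in nonconvex quadratic optimization with two quadratic constraints," *SIAM Journal on Optimization*, vol. 17, pp. 844–860, 2006.

[7] A. Beck, "Quadratic matrix programming," *SIAM Journal on Optimization*, vol. 17, pp. 1224–1238, 2007.

[8] L. Faybusovich, "Jordan-algebraic approach to convexity theorems for quadratic mappings," *SIAM Journal on Optimization*, vol. 17, pp. 558–576, 2006.

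[9] A. S. Matveev, "Spectral approach to duality in nonconvex global optimization," *SIAM Journal on Control and Optimization*, vol. 36, pp. 336–378, 1998.

[10] V. Chandrasekaran, T. Duff, J. I. Rodriguez, and K. Shu, "Lagrangian dual sections: a topological perspective on hidden convexity," arXiv:2510.06112, 2025.

[11] N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, and N. V. Tuyen, "Hidden convexity of quadratic systems and its application to quadratic programming," arXiv:2601.13511, 2026.

[12] N. H. Kuiper, "Minimal total absolute curvature for immersions," *Inventiones Mathematicae*, vol. 10, pp. 209–238, 1970.

[13] J. A. Little and W. F. Pohl, "On tight immersions of maximal codimension," *Inventiones Mathematicae*, vol. 13, pp. 179–204, 1971.

[14] N. H. Kuiper, "Tight embeddings and maps. Submanifolds of geometrical class three in $E^N$," in *The Chern Symposium 1979*, pp. 97–145, Springer, 1980.

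[15] G. Thorbergsson, "Tight immersions of highly connected manifolds," *Commentarii Mathematici Helvetici*, vol. 61, pp. 102–121, 1986.

[16] F. L. Zak, *Tangents and Secants of Algebraic Varieties*, American Mathematical Society, 1993.

[17] D. B. Shapiro, *Compositions of Quadratic Forms*, de Gruyter, 2000.

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[19] I. Kolář, P. W. Michor, and J. Slovák, *Natural Operations in Differential Geometry*, Springer, 1993.
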